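# An Elementary Proof of the Convergence Rate of the Highly Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—Benkeser and van der Laan showed that least squares over $d$-variate cadlag functions of bounded variation norm converges at rate $n^{-1/4-1/(8(d+1))}$. The existing proofs of this rate and of its improvements rest on entropy bounds and chaining. We give a short proof from first principles. Rounding the ranks of the observations shows that all indicator basis functions lie close to one subspace of low dimension. One symmetrization, one orthogonal projection and one union bound then give a finite-sample bound with a strictly faster rate. A dyadic version of the rounding yields the rate $n^{-1/3}(\log n)^{(2d-1)/6}$ for bounded outcomes and every covariate distribution.**

## I. Introduction

Efficient estimation of a causal effect typically calls for regression estimators whose error vanishes faster than $n^{-1/4}$. Methods based on local smoothing meet this requirement only if the regression function becomes smoother as the dimension $d$ grows. The highly adaptive lasso (HAL) of Benkeser and van der Laan [1] meets it in every dimension by minimizing squared error under a bound on the variation norm. Their main result, Theorem 1 of [1], states that under two conditions on the loss, (A1) and (A2), the $L_2$ distance between the empirical and true risk minimizers is

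$$O_P\big(n^{-1/4-\alpha(d)/8}\big),\qquad \alpha(d)=1/(d+1). \tag{1}$$

The proofs of (1) known to us place the difficulty in an entropy theorem. The argument in [1] obtains $o_P(n^{-1/4})$ from a Donsker property. For the exponent it refers to van der Laan [2], who combines an entropy bound with the local maximal inequality of [3]. Bibaut and van der Laan [4] obtain the faster rate $n^{-1/3}(\log n)^{2(d-1)/3}$ from Gao's bracketing bound for multivariate distribution functions [5], a maximal inequality proved by chaining, and peeling. More recent analyses rest on the same bracketing bound [6], [7]. For a fixed lattice design with Gaussian errors, Fang, Guntuboyina and Sen [8] use metric entropy to obtain $n^{-1/3}(\log n)^{(2d-1)/6}$.

In this work, we prove (1) without citing any result from empirical process theory. The proof involves no entropy bound, chaining, peeling, contraction principle or concentration inequality for suprema. Instead of covering the function class, we approximate only the indicator functions that generate it, and only at the observed points.

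The ingredients have precedents. Splitting the noise into a low-dimensional projection and a remainder is the device of Dalalyan, Hebiri and Lederer [9] for the lasso with a fixed, correlated design. An earlier argument without chaining in that setting is due to van de Geer [10]. The closest work to ours is by Ortelli and van de Geer [11], [12], who apply the projection device to indicator bases on a fixed lattice with Gaussian errors. Their exponents deteriorate with $d$. We take symmetrization with a negative quadratic term from Liang, Rakhlin and Sridharan [13], and our dyadic construction is a variant of Bentley's range tree [14]. Our contribution is to combine these ideas in a complete proof for random designs. Working with ranks makes the covariate distribution irrelevant, and closure of the indicators under multiplication lets us apply the projection directly to the loss.

Section II contains the entire proof of (1). The next two sections are extensions. Section III removes the dimension from the exponent of $n$, and Section IV treats general loss functions. Section V discusses the scope of the results.

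## II. Theoretical Framework

### A. Cadlag functions as mixtures of indicators

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $O=(X,Y)\sim P_0$, with $n\ge3$. As in [1], $Y$ is bounded under $P_0$ and $X$ takes values in $[0,\tau]\subset\mathbb R^d$. We never use that $\tau$ is finite. We write $P_n$ for the empirical distribution, $Pf=\int f\,dP$, and $\|f\|_{P_0}^2=P_0f^2$.

For a cadlag function $\psi$ and $s\subset\{1,\dots,d\}$, the section $\psi_s$ is obtained by setting the arguments outside $s$ to zero. The variation norm is

$$\|\psi\|_v=|\psi(0)|+\sum_{s\neq\emptyset}\int_{(0_s,\tau_s]}|\psi_s(du)| .$$

Let $\phi_u(x)=I(u\le x)$, where the inequality is coordinatewise. If $\|\psi\|_v<\infty$, then

$$\psi(x)=\int\phi_u(x)\,\mu(du) \tag{2}$$

for a signed measure $\mu$ on $[0,\tau]$ of total variation $\|\psi\|_v$. This familiar representation [15] is just inclusion–exclusion. Let $\mu$ consist of the mass $\psi(0)$ at the origin and the measures $\psi_s(du)$ on the corresponding disjoint faces. By definition, the part indexed by $s$ gives $[0,x]$ the mass $\sum_{s'\subset s}(-1)^{|s\setminus s'|}\psi_{s'}(x)$. When we sum over all $s$, every term cancels except $\psi(x)$.

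Let $\mathcal F$ be the class of functions of the form (2) with $\mu$ of total variation at most one. This class is convex and symmetric, and its members are bounded by one. It is also closed under multiplication, since $\phi_u\phi_{u'}=\phi_{u\vee u'}$, where $u\vee u'$ is the coordinatewise maximum.

### B. Indicators at the observed points

Fix points $x_1,\dots,x_n\in[0,\tau]$. Let $\rho_j(i)\in\{1,\dots,n\}$ be the rank of $x_i$ when the points are sorted by decreasing $j$-th coordinate, with ties broken arbitrarily. For any $u$, the set $\{i:\phi_u(x_i)=1\}$ equals

$$S_t=\{i:\rho_1(i)\le t_1,\dots,\rho_d(i)\le t_d\},$$

where $t_j$ is the number of points whose $j$-th coordinate is at least $u_j$. We call the indicator vectors in $\mathbb R^n$ of the sets $S_t$, $t\in\{0,\dots,n\}^d$, the *columns*. There are at most $n^d$ nonzero columns.

We say that $(k,r)$ is *admissible* if, for any $n$ points, there is a subspace $V\subset\mathbb R^n$ of dimension at most $k$ such that every column is within squared Euclidean distance $r$ of $V$.

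**Lemma 1:** For every integer $m\ge1$, the pair $k=(n/m)^d$, $r=d(m-1)$ is admissible.

*Proof:* Round each $t_j$ down to a multiple of $m$. Each of these $d$ roundings removes at most $m-1$ indices from $S_t$. At most $(n/m)^d$ nonzero columns result, and we take $V$ to be their span. □

### C. A maximal inequality by projection

Suppose that $|Y|\le1$. Let $\mathcal G$ be the convex hull of the functions $(x,y)\mapsto f(x)$ and $(x,y)\mapsto yf(x)$ with $f\in\mathcal F$. For $c>0$, define

$$Z(c)=\sup_{g\in\mathcal G}\big\{c(P_0-P_n)g-(P_0+P_n)g^2\big\}.$$

This is measurable, because the supremum may be restricted to a countable class. Indeed, rounding $u$ down to increasingly fine rational grids in (2), and then approximating the masses, expresses each $f\in\mathcal F$ as a pointwise limit of members of $\mathcal F$ with finitely many rational knots and coefficients.

**Lemma 2:** If $(k,r)$ is admissible, then

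$$E\,Z(c)\le\frac{c^2k+5c\sqrt{rd\log n}}{n}.$$

*Proof:* Let $O_1',\dots,O_n'$ be an independent copy of the sample. By Jensen's inequality,

$$nE\,Z(c)\le E\sup_{g\in\mathcal G}\sum_{i=1}^n\big[c\{g(O_i')-g(O_i)\}-g(O_i')^2-g(O_i)^2\big].$$

Exchanging $O_i$ and $O_i'$ changes the sign of the difference in braces, but preserves the sum of the two squares and the joint distribution. We may therefore multiply the differences by independent uniform signs $\sigma_i$. Splitting the supremum between the two samples gives

$$nE\,Z(c)\le 2E\sup_{v}\big\{c\langle\sigma,v\rangle-|v|^2\big\}, \tag{3}$$

where $v$ ranges over the vectors $(g(O_i))_{i\le n}$ with $g\in\mathcal G$, and $|\cdot|$ is the Euclidean norm.

Now fix the data, so that only $\sigma$ is random. Let $A$ consist of the vectors $\pm a$ and $\pm(Y_ia_i)_{i\le n}$, where $a$ is a nonzero column. It has at most $4n^d\le n^{3d}$ elements, and by (2) its convex hull contains every $v$. Since $|Y_i|\le1$, every element of $A$ is within squared distance $r$ of the subspace $V+\operatorname{diag}(Y_1,\dots,Y_n)V$, which has dimension at most $2k$. Let $\Pi$ be the orthogonal projection onto this subspace, and put $T=\max_{w\in A}\langle\sigma,w-\Pi w\rangle$. Completing the square gives

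$$c\langle\sigma,v\rangle-|v|^2=\big\{c\langle\Pi\sigma,v\rangle-|v|^2\big\}+c\langle\sigma,v-\Pi v\rangle\le\frac{c^2}{4}|\Pi\sigma|^2+cT .$$

For the first term, $E|\Pi\sigma|^2=\operatorname{tr}\Pi\le2k$. For the second, we use the standard exponential union bound. For $\lambda>0$, Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

$$e^{\lambda ET}\le\sum_{w\in A}Ee^{\lambda\langle\sigma,w-\Pi w\rangle}\le n^{3d}e^{\lambda^2r/2}.$$

Taking logarithms and optimizing over $\lambda$ yields $ET\le\sqrt{6rd\log n}$. Both bounds hold for every value of the data. Substituting them in (3) and using $2\sqrt6<5$ proves the lemma. □

### D. Rate of the minimum loss-based estimator

Let $L(\psi)(x,y)=\{y-\psi(x)\}^2$ and $d_0(\psi,\psi')=P_0\{L(\psi)-L(\psi')\}$. Let $\mathbf\Psi_M$ be the class of cadlag functions with $\|\psi\|_v<M$. Everything below also holds with $\|\psi\|_v\le M$.

As in [1], $\psi_{0,M}$ denotes a minimizer of $P_0L(\psi)$ over $\mathbf\Psi_M$. Let $\psi_{n,M}\in\mathbf\Psi_M$ be an estimator that minimizes $P_nL(\psi)$ over $\mathbf\Psi_M$ up to a deterministic tolerance $\delta_n\ge0$. The estimator in Theorem 1 of [1] is the case $\delta_n=0$.

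**Theorem 1:** Let $B\ge M$ be such that $|Y|\le B$ almost surely. Then

$$\tfrac12E\|\psi_{n,M}-\psi_{0,M}\|_{P_0}^2\le E\,d_0(\psi_{n,M},\psi_{0,M})\le204B^2d\sqrt{\log n}\;n^{-1/2-1/(4d+2)}+4\delta_n .$$

In particular, if $\delta_n=0$, or more generally $\delta_n=O(n^{-2/3})$, then

$$\|\psi_{n,M}-\psi_{0,M}\|_{P_0}=o_P\big(n^{-1/4-\alpha(d)/8}\big).$$

If the regression function $\psi_0(x)=E(Y\mid X=x)$ is cadlag with $\|\psi_0\|_v<M$, the same statements hold with $\psi_0$ in place of $\psi_{0,M}$.

*Proof:* Dividing $Y$ and all functions by $B$, and $\delta_n$ by $B^2$, we may assume that $|Y|\le1$ and $\mathbf\Psi_M\subset\mathcal F$. Put $h=\psi_{n,M}-\psi_{0,M}$ and $\ell=L(\psi_{n,M})-L(\psi_{0,M})$, so that

$$\ell=\psi_{n,M}^2-\psi_{0,M}^2-2y\psi_{n,M}+2y\psi_{0,M}=h\,(\psi_{n,M}+\psi_{0,M}-2y).$$

Since $\mathcal F$ is symmetric and closed under multiplication, the first expression shows that $g=\ell/6$ belongs to $\mathcal G$. The second shows that $|\ell|\le4|h|$, and hence $g^2\le h^2/2$.

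The midpoint $\bar\psi=(\psi_{n,M}+\psi_{0,M})/2$ belongs to $\mathbf\Psi_M$ and satisfies

$$L(\bar\psi)=L(\psi_{0,M})+\ell/2-h^2/4=L(\psi_{n,M})-\ell/2-h^2/4 .$$

Comparing each of the two minimizers with $\bar\psi$ gives

$$P_0\ell\ge\tfrac12P_0h^2\ge P_0g^2,\qquad P_n\ell\le2\delta_n-\tfrac12P_nh^2\le2\delta_n-P_ng^2 .$$

The left-hand chain proves the first inequality of the theorem. Together, the two chains give

$$\begin{aligned}
P_0\ell&=2(P_0-P_n)\ell-P_0\ell+2P_n\ell\\
&\le12(P_0-P_n)g-(P_0+P_n)g^2+4\delta_n\\
&\le Z(12)+4\delta_n .
\end{aligned}\tag{4}$$

Apply Lemma 1 with $m=\lceil n^{2d/(2d+1)}\rceil$, so that $k\le n^{d/(2d+1)}$ and $r\le d\,n^{2d/(2d+1)}$. Lemma 2 yields

$$E\,Z(12)\le\big(144+60d\sqrt{\log n}\big)\,n^{-1/2-1/(4d+2)},$$

which proves the second inequality because $\log n\ge1$. Since $1/(4d+2)>1/(4d+4)=\alpha(d)/4$, Markov's inequality gives the rate in probability. Finally, $\psi_0$ minimizes the true risk over all measurable functions, so it may serve as $\psi_{0,M}$ whenever it belongs to $\mathbf\Psi_M$. □

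Theorem 1 contains both assertions of Theorem 1 of [1], including the one in which $\psi_0$ may lie outside $\mathbf\Psi_M$. Neither (A1) nor (A2) had to be assumed, and the covariates may be discrete, continuous or singular.

## III. Removing the Dimension from the Exponent

The dimension enters the exponent of $n$ in Theorem 1 only through the grid in Lemma 1. A more economical subspace removes it, with no change to the probabilistic argument. Put $J=\lfloor\log_2n\rfloor+1$ and $D=J^{d-1}$.

**Lemma 3:** For every integer $m\ge1$, the pair $k=nD/m$, $r=D(m-1)$ is admissible.

*Proof:* A dyadic interval is a set $\{q2^l+1,\dots,(q+1)2^l\}$ with integers $q\ge0$ and $0\le l<J$. Each rank belongs to $J$ dyadic intervals. By binary expansion, each set $\{1,\dots,t_j\}$ with $t_j\le n$ is a disjoint union of at most $J$ of them.

For each tuple $(I_1,\dots,I_{d-1})$ of dyadic intervals, list the indices $i$ that satisfy $\rho_j(i)\in I_j$ for all $j<d$, in increasing order of $\rho_d(i)$. When $d=1$ there is a single list. Cut each list into consecutive blocks of exactly $m$ indices, discarding an incomplete last block. Every index appears in $D$ lists, so there are at most $nD/m$ blocks. Let $V$ be the span of their indicator vectors.

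Decomposing the first $d-1$ constraints of $S_t$ into dyadic intervals expresses $S_t$ as a disjoint union of initial segments of at most $D$ lists. Each segment consists of whole blocks and at most $m-1$ further indices. Removing at most $D(m-1)$ indices from $S_t$ therefore leaves a set whose indicator vector lies in $V$. □

**Theorem 2:** In the setting of Theorem 1,

$$E\,d_0(\psi_{n,M},\psi_{0,M})\le204B^2\big(dJ^{2d-2}\log n\big)^{1/3}n^{-2/3}+4\delta_n .$$

In particular, if $\delta_n=O(n^{-2/3})$, then

$$\|\psi_{n,M}-\psi_{0,M}\|_{P_0}=O_P\big(n^{-1/3}(\log n)^{(2d-1)/6}\big).$$

*Proof:* Apply Lemma 3 with $m=\lceil\{n^2D/(d\log n)\}^{1/3}\rceil$. Both $k$ and $\sqrt{rd\log n}$ are then at most $(ndD^2\log n)^{1/3}$, so Lemma 2 gives

$$E\,Z(c)\le(c^2+5c)\big(dJ^{2d-2}\log n\big)^{1/3}n^{-2/3}. \tag{5}$$

Combining this with (4) proves the bound. The rate follows from the first inequality of Theorem 1 and Markov's inequality. □

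Thus the rate obtained in [8] for a lattice holds, for bounded outcomes, under every covariate distribution. For $d\ge2$, its logarithmic exponent is smaller than the exponent $2(d-1)/3$ in [4]. For $d=1$, it exceeds the rate $n^{-1/3}$ of [4] by a factor $(\log n)^{1/6}$.

## IV. General Loss Functions

Although the theorem in [1] is stated for squared error, its conditions make sense for any loss. Condition (A1) implies that the losses have uniformly bounded variation norm. Condition (A2) bounds the second moment of a loss difference by a multiple of its mean. (The denominator printed there as $d_0(\psi_0,\psi_{0,M})$ should be read as $d_0(\psi,\psi_{0,M})$.) Our argument also works from these two properties alone, without convexity of the class.

**Theorem 3:** Let $O$ take values in $[0,\tau]\subset\mathbb R^p$. Let $\{L(\psi):\psi\in\mathbf\Psi\}$ be any family of cadlag functions of $O$ with uniformly bounded variation norm. Suppose that for some $\psi_*\in\mathbf\Psi$ and $C>0$,

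$$\|L(\psi)-L(\psi_*)\|_{P_0}^2\le C\,d_0(\psi,\psi_*)\quad\text{for all }\psi\in\mathbf\Psi .$$

Then any estimator $\psi_n\in\mathbf\Psi$ with $P_nL(\psi_n)\le P_nL(\psi_*)$ satisfies

$$E\,d_0(\psi_n,\psi_*)=O\big(n^{-2/3}(\log n)^{(2p-1)/3}\big).$$

*Proof:* Define $\mathcal F$ and $Z(c)$ in dimension $p$, with $O$ as the covariate and an outcome equal to zero. After rescaling the loss and $C$, we may assume that all losses have variation norm at most $1/2$, so that $\ell=L(\psi_n)-L(\psi_*)\in\mathcal F$. Then $g=(4C\ell-\ell^2)/(4C+1)$ also belongs to $\mathcal F$, and $|g|\le|\ell|$. Since $P_n\ell\le0$ and $P_0\ell^2\le CP_0\ell$,

$$\begin{aligned}
2CP_0\ell&\le4C(P_0-P_n)\ell-2P_0\ell^2\\
&=(4C+1)(P_0-P_n)g-(P_0+P_n)\ell^2\le Z(4C+1).
\end{aligned}$$

Take expectations and apply (5) with $p$ in place of $d$. □

## V. Conclusion

The convergence rate of the HAL estimator follows from two properties of its basis functions. A product of two of them is again a basis function, and at any $n$ points they all lie close to a common subspace of low dimension. The simplest such subspace already gives a rate faster than (1), and a dyadic one gives $n^{-1/3}$ up to logarithmic factors.

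Like the theorem in [1], Theorems 1 and 2 concern bounded outcomes and minimization over the whole class $\mathbf\Psi_M$. For $d\ge2$, the lasso with knots only at the observations and their sections generally minimizes over a smaller set of fitted values [6], [8]. Our bounds apply to that estimator through its empirical optimization error $\delta_n$, which we have not attempted to control. A direct analysis under additional assumptions is given in [6].
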